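\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\DeclareMathOperator{\vio}{vio}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Os}{O^{*}}

\begin{document}

\title{Maximum Likelihood for Rankings and Scores\\ Is NP-Hard with a Single Judge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mallows-Binomial model estimates the qualities of a collection of objects from rankings and scores together, and it allows a judge's ranking to contradict that judge's own scores. The difficulty of fitting the model has been attributed to its Mallows component, which is NP-hard to fit from three rankings and trivial to fit from one or two. We ask how hard it is to reconcile a single judge with themselves. We prove that maximum likelihood estimation is NP-hard for one judge. With $J$ objects, it is even NP-hard to come within $J^{1-\varepsilon}$ of the maximum loglikelihood, whereas discarding the ranking always comes within $J\log J$. We also determine the complexity for every fixed number of judges and every fixed score scale. A new exact algorithm runs in polynomial time for one judge on any fixed scale, and the problem is NP-hard for two or more judges even when scores are binary. All results concern the full estimator, in which the consensus scale parameter is estimated along with the object qualities.
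\end{abstract}

\section{Introduction}\label{sect:introduction}

People who are asked for their preferences twice often give two different answers. A reviewer scores a stack of proposals one at a time, is later asked to rank the best of them, and puts a proposal with a worse score above one with a better score. In the grant panel studied by \citet{PE2022a}, all seven judges who submitted a ranking contradicted their own scores, on between 2 and 22 pairs of proposals. The \textit{Mallows-Binomial} model was introduced in that paper for data of this kind. It treats scores and rankings as independent noisy readings of one vector of object qualities, and its maximum likelihood estimator (MLE) decides which contradictions to settle in favor of the scores and which in favor of the rankings.

Computing this estimator is known to be NP-hard, for a reason unrelated to scores. The model contains the Mallows model, whose MLE is the Kemeny consensus of the rankings. That source of difficulty requires at least three judges who disagree with one another. With one judge it disappears, and every nearby problem is easy: the Mallows MLE is the judge's ranking, the Binomial MLE is the rescaled score vector, and the best fit to the scores that obeys the ranking is an isotonic regression. This leaves a question about the feature that sets the model apart. Is the conflict between rankings and scores, by itself, hard to resolve?

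We show that it is. Computing the MLE from one ranking and one score vector is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can even guarantee a loglikelihood within $J^{1-\varepsilon}$ of the maximum, where $J$ is the number of objects. The hard instances use a fine score scale, and this is necessary: we give an exact algorithm that is polynomial for one judge on any fixed scale. That tractability ends with the second judge, since the problem is then NP-hard with binary scores. Combined with the recent theorem on three rankings, these results classify the problem for every number of judges and every scale.

Section \ref{sect:related} reviews earlier work, and Section \ref{sect:problem} states the estimation problem and the classification. The exact algorithm is developed in Section \ref{sect:exact} and the hardness results in Section \ref{sect:hardness}. Section \ref{sect:discussion} discusses limitations and open questions. The longer constructions are in the appendices.

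\section{Related Work}\label{sect:related}

Under the Mallows model \citep{Mallows1957,Fligner1986}, a top-$R$ ranking $\pi$ of $J$ objects has probability
\begin{equation}\label{eq:mallows}
\frac{e^{-\theta d(\pi,\pi_0)}}{\psi_{R,J}(\theta)},\qquad
\psi_{R,J}(\theta)=\prod_{j=1}^{R}\big(1+q+\dots+q^{J-j}\big),\qquad q=e^{-\theta}.
\end{equation}
Here $\pi_0$ is the \textit{consensus ranking} and $\theta$ is the \textit{consensus scale parameter}. The Kendall distance $d(\pi,\pi_0)$ counts the pairs of objects that $\pi$ orders strictly and $\pi_0$ orders the other way, with unranked objects tied for last. For complete rankings ($R=J$), the MLE of $\pi_0$ is a Kemeny consensus, that is, a ranking of least total distance to the data. Finding one is NP-hard \citep{Bartholdi1989}. Hardness was established for every fixed even number $I\ge4$ of rankings by \citet{Dwork2001}, with a correction by \citet{Biedl2009}, and for odd $I\geq 7$ by \citet{Bachmeier2019}. \citet{Peters2026} and \citet{Madarasi2026} independently settled the case $I=3$. Three is the threshold, because for $I\le2$ each input ranking is itself a Kemeny consensus.

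Less is known when scores are present. \citet{PE2022a} compute the Mallows-Binomial MLE by A* search on a tree with $J!$ leaves, propose three approximate algorithms, and report that scores tend to accelerate the search. Both they and \citet{PE2022b} trace NP-hardness to the Mallows component. The closest result to ours that we know of is due to \citet{Hochbaum2021}, who prove NP-hardness for a different joint objective for ratings and rankings. Their proof makes the rating term vanish and so reduces to the aggregation of many rankings. Neither argument applies to one or two judges.

Tractable methods for combining a score vector with a ranking impose the ranking as a constraint \citep{Su2021,Liu2022,Yan2023} or penalize departures from it convexly \citep{Tibshirani2011,Hochbaum2021}. For given $\theta$, the Mallows-Binomial likelihood instead charges a fixed price for every reversed pair, however small the reversal. To our knowledge, the complexity of this problem for a single ranking has not been studied.

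We borrow several standard devices. Replacing a weighted object by a block of identical objects is common in reductions for voting rules \citep{Conitzer2006}. Our intermediate problem is a continuous variant of the planar Ising problem with a field, which \citet{Barahona1982} proved hard by way of independent sets. Our algorithm uses dynamic programming over subsets, as has been done for the Kemeny consensus \citep{Betzler2009}, restricted to the lower sets of a partial order, as in scheduling \citep{Schrage1978}.

\section{The Complexity of the Mallows-Binomial MLE}\label{sect:problem}

We first fix the optimization problem and then state the classification.

\subsection{The Estimation Problem}

Each of $I$ judges reports a top-$R$ ranking $\pi_i$ and scores $x_{ij}\in\{0,\dots,M\}$ for objects $j=1,\dots,J$. Object $j$ has quality $p_j\in[0,1]$, and lower values are better. Scores are Binomial$(M,p_j)$, rankings follow Equation \ref{eq:mallows} with $\pi_0$ the order of $p$, and all are independent. Let $\bar x_j$ be the mean score of object $j$, and let $\bar d(\pi_0)$ be the mean of $d(\pi_i,\pi_0)$ over judges. Up to an additive constant, the loglikelihood is $-I$ times the \textit{cost}
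\begin{equation}\label{eq:cost}
\begin{split}
f(p,\pi_0,\theta)&=\theta\,\bar d(\pi_0)+\log\psi_{R,J}(\theta)+\sum_{j=1}^J\ell(\bar x_j,p_j),\\
\ell(x,p)&=-x\log p-(M-x)\log(1-p).
\end{split}
\end{equation}
An MLE minimizes $f$ over triples in which $p$ is nondecreasing along $\pi_0$ and $\theta\in[0,\infty]$, with $0\cdot\infty=0$. As in the algorithms of \citet{PE2022a}, objects of equal quality may appear in either order. Requiring distinct qualities would give the same infimum. We write $f^*$ for the minimum cost.

Given $\pi_0$, the best $p$ is the isotonic regression of $\bar x/M$ along $\pi_0$, each of whose values is an average of some of the numbers $\bar x_j/M$ \citep{Ayer1955}. The best $\theta$ solves a univariate convex problem. Hence $f^*$ can be evaluated to any inverse-polynomial accuracy once $\hat\pi_0$ is known. When we call estimation NP-hard, we mean that a polynomial-time algorithm for $\hat\pi_0$ alone would imply $\mathrm{P}=\mathrm{NP}$. The integer $M$ is always written in unary, so no hardness result below relies on exponentially large numbers.

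\subsection{Classification}

\begin{proposition}\label{prop:main}
Fix the number of judges $I\ge1$, and suppose that rankings are complete.
\begin{itemize}
\item[(a)] If $M$ is part of the input, computing the MLE is NP-hard.
\item[(b)] For every fixed $M\ge1$, the MLE can be computed in polynomial time if $I=1$, and computing it is NP-hard if $I\ge2$.
\end{itemize}
\end{proposition}

Table \ref{tab:summary} shows where each case is proved. The last column follows from known results on the Kemeny consensus. The Mallows-Binomial entries in the first two columns are new.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|ccc}
\hline
 & $I=1$ & $I=2$ & $I\ge3$\\
\hline
Mallows alone & polynomial & polynomial & NP-hard\\
With scores, $M$ fixed & polynomial (Prop.~\ref{prop:algorithm}) & NP-hard (Prop.~\ref{prop:two}) & NP-hard (Sect.~\ref{sect:three})\\
With scores, $M$ in the input & NP-hard (Prop.~\ref{prop:one}) & NP-hard & NP-hard\\
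\hline
\end{tabular}
\caption{Complexity of maximum likelihood estimation with $I$ judges.}\label{tab:summary}
\end{table}

\section{Exact Estimation}\label{sect:exact}

In this section rankings may be partial. Let $\rk_i(j)$ be the place of object $j$ in $\pi_i$, or $R+1$ if $j$ is unranked. The algorithm rests on the fact that an object which is at least as good as another on every count never needs to be placed below it.

\begin{definition}[Dominance]
Object $j$ \textit{dominates} object $k$ if the vector $(\bar x_j,\rk_1(j),\dots,\rk_I(j))$ is coordinatewise at most the corresponding vector for $k$, where identical vectors are ordered by label. A \textit{lower set} is a set of objects that contains every object dominating one of its members. We denote the family of lower sets by $\mathcal L$.
\end{definition}

\begin{lemma}\label{lem:exchange}
There is an MLE such that $\hat\pi_0$ places each object before all those it dominates, and each $\hat p_j$ lies in the set $\mathcal C$ of fractions $s/(IMt)$ with integers $1\le t\le J$ and $0\le s\le IMt$.
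\end{lemma}

\begin{proof}
Take an MLE in which $j$ dominates $k$ but $k$ comes first, so that $p_k\le p_j$. Exchange the places and the qualities of $j$ and $k$. The distance $d(\pi_i,\pi_0)$ is the number of strict inversions of $\rk_i$ read along $\pi_0$, and exchanging two entries so that the smaller comes first cannot increase this number. The score term changes by
\[
(\bar x_j-\bar x_k)(\logit p_j-\logit p_k)\le0,
\]
and the cases with a quality of $0$ or $1$ follow by continuity of $e^{-\ell}$. So the result is again an MLE. Each exchange reduces the Kendall distance from $\pi_0$ to a fixed linear extension of dominance, so the process ends. Finally, replace $p$ by the isotonic regression along $\pi_0$, whose values lie in $\mathcal C$.
\end{proof}

\begin{proposition}\label{prop:algorithm}
An exact MLE can be computed in time $|\mathcal L|\cdot\mathrm{poly}(I,J,M)$. If $I=1$, then $|\mathcal L|\le(J+1)^{M+1}$. For any $I$, if $U$ objects are ranked by at least one judge, then $|\mathcal L|\le 2^U(J-U+1)$.
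\end{proposition}

\begin{proof}
Form a directed acyclic graph on the triples $(A,c,t)$ with $A\in\mathcal L$, $c\in\mathcal C$ and $t\in\{0,\dots,IJ^2\}$. It has two kinds of arcs. The first raises $c$ to the next element of $\mathcal C$ and has weight $1$. The second adds an object $j\notin A$ such that $A\cup\{j\}\in\mathcal L$. This arc has weight $c^{I\bar x_j}(1-c)^{I(M-\bar x_j)}$, and it increases $t$ by the number of pairs $(i,k)$ with $k\notin A$ and $\rk_i(k)<\rk_i(j)$.

A path from $(\emptyset,0,0)$ to $(\{1,\dots,J\},1,t)$ lists the objects in order and assigns each the current value of $c$. Such paths correspond to the pairs $(p,\pi_0)$ of the form in Lemma \ref{lem:exchange} with $I\bar d(\pi_0)=t$. The product of the weights is the Binomial likelihood without its binomial coefficients. One pass through the graph finds the largest product $T_t$ for every $t$, using rational numbers of polynomial length.

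It remains to maximize $T_t\,q^t/\psi_{R,J}^I$ over $t$ and $q\in[0,1]$. These are polynomially many univariate rational functions of polynomial degree and coefficient length. Their maxima can be located and compared exactly in polynomial time by real root isolation \citep{Basu2006}.

A lower set meets any chain in an initial segment. If $I=1$, the objects with a given score form a chain, which gives the first bound. For any $I$, the objects ranked by no judge form a chain, which gives the second.
\end{proof}

The second bound applies to panels in which judges rank only their favorites. For fixed $I$ and $R$ the algorithm is polynomial in $J$ and $M$, with an exponent that does not depend on $I$ or $R$.

\section{Hardness of Estimation}\label{sect:hardness}

From now on rankings are complete and we write $\psi=\psi_{J,J}$. After some common tools, we treat one judge, two judges, and larger panels in turn.

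\subsection{Preliminaries}

Suppose $I\le2$. Write $j\to k$ if every judge ranks $j$ before $k$. A \textit{violation} of $p$ is a pair with $j\to k$ and $p_j>p_k$, and $\vio(p)$ is the number of violations. Let $d_0$ be half the number of pairs on which the judges disagree. Every $\pi_0$ compatible with $p$ has $\bar d(\pi_0)\ge d_0+\vio(p)$, with equality when ties in $p$ are broken according to $\pi_1$. Therefore
\begin{equation}\label{eq:profile}
f^*=\min_{p}\Big\{h_J\big(d_0+\vio(p)\big)+\sum_{j}\ell(\bar x_j,p_j)\Big\},\qquad
h_J(d)=\min_{\theta}\{\theta d+\log\psi(\theta)\},
\end{equation}
where $h_J$ is nondecreasing and $0\le h_J\le\log J!$. The function $\vio$ is lower semicontinuous, so this minimum and the similar ones below are attained.

We call a set of objects a \textit{block} if its members have the same loss function and are consecutive in every ranking.

\begin{lemma}\label{lem:blocks}
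Partition the objects into blocks and let $\lambda>0$. The sum of the objects' losses plus $\lambda\vio$ has a minimizer that is constant on each block.
\end{lemma}

\begin{proof}
In one block of a minimizer, charge each member its loss plus $\lambda$ times the number of its violations with objects outside the block. Move every member to the value of a member with the least charge. No charge increases, and no violation remains inside the block. Repeat for each block.
\end{proof}

Because $\theta$ is estimated, the price of a violation in Equation \ref{eq:profile} depends on how many violations there are. The next lemma lets us fix that price by adding objects.

\begin{lemma}\label{lem:pin}
Let $\mu>0$, $\theta_0=\log(1+1/\mu)$ and $\kappa=(J-1)e^{-\theta_0}/11$. If $d\geq 0$ and $|d-\mu J|+(1+\mu)^3\le A\le\kappa$, then
\[
0\le\theta_0d+\log\psi(\theta_0)-h_J(d)\le\frac{A^2}{2\kappa}.
\]
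\end{lemma}

\begin{proof}
Let $\varphi(\theta)=\theta d+\log\psi(\theta)$ and $q_0=e^{-\theta_0}=\mu/(1+\mu)$. Then
\[
\varphi'(\theta_0)=d-\mu J+\sum_{j=1}^J\frac{jq_0^j}{1-q_0^j}.
\]
The sum is at most $(1-q_0)^{-3}=(1+\mu)^3$, so $|\varphi'(\theta_0)|\le A$. Next, $\varphi''(\theta)=\sum_{j=2}^J\mathrm{Var}(V_j)$, where $V_j$ takes the value $v\in\{0,\dots,j-1\}$ with probability proportional to $q^v$. No value has probability above $1/(1+q)$. With $V_j'$ an independent copy, it follows that $\mathrm{Var}(V_j)\ge\frac12P[V_j\ne V_j']\ge q/4$. Thus $\varphi''\ge\kappa$ on $[0,\theta_0+1]$, since $4e<11$. In particular $\varphi'(\theta_0+1)\ge0$, so the convex function $\varphi$ is minimized in that interval. There, $\varphi(\theta)\ge\varphi(\theta_0)-A|\theta-\theta_0|+\frac\kappa2(\theta-\theta_0)^2\ge\varphi(\theta_0)-A^2/(2\kappa)$.
\end{proof}

Both of our reductions start from the following problem.

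\begin{definition}[Grid Problem]\label{def:grid}
The \textit{triangular grid} has vertex set $\{1,\dots,n\}^2$. It joins $(a,b)$ to $(a+1,b)$, $(a,b+1)$ and $(a+1,b+1)$ by \textit{horizontal}, \textit{vertical} and \textit{diagonal} edges. An instance consists of a set $\mathcal E$ of grid edges, positive integers $c_e$ for $e\in\mathcal E$, and an integer $g_v$ for each vertex. Its size is $N=n+\sum_v|g_v|+\sum_ec_e$. Let $\Phi^*$ be the minimum over real vectors $u$ of
\[
\Phi(u)=\sum_v\big(u_v^2-2g_vu_v\big)-2\sum_{e=vv'\in\mathcal E}c_e\,|u_v-u_{v'}|.
\]
\end{definition}

\begin{lemma}\label{lem:grid}
The minimum $\Phi^*$ is an integer and is attained at a vector with $\max_v|u_v|\le N$. Given an integer $T$, it is NP-hard to decide whether $\Phi^*\le T$.
\end{lemma}

The proof is in Appendix \ref{app:grid}.

\subsection{One Judge}

Near the middle of a fine scale, the Binomial loss is close to squared error. We therefore begin with a least squares problem, which may be of independent interest. For \textit{targets} $y_1,\dots,y_{n_0}$ listed in ranked order, let
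\begin{equation}\label{eq:S}
S(z)=\sum_{j}(y_j-z_j)^2+\#\{(j,k):j<k,\ z_j>z_k\},\qquad S^*=\min_zS(z).
\end{equation}

\begin{proposition}\label{prop:ls}
Given rational targets in $[0,n_0]$ and a rational number $B$, it is NP-hard to distinguish $S^*\le B$ from $S^*\ge B+10$.
\end{proposition}

The proof is in Appendix \ref{app:ls}, and we describe the idea here. One ballot provides only two orders, by rank and by score, and we use them as the two directions of the grid. Each grid column becomes a tight cluster of scores, and each vertex becomes a group of objects in its cluster. Each edge becomes a much smaller group, called a probe, whose score lies outside all clusters. A probe can remove many violations by tying with a vertex, and its place in the ranking determines which vertices are worth tying with. We make it exactly indifferent between the two endpoints of its edge. Whichever endpoint it joins is pulled slightly toward it, and this changes the costs faced by the other probes at that vertex. The small displacements of the vertices are the variables $u_v$ of the grid problem.

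\begin{proposition}\label{prop:one}
Fix $I\ge1$ and $\varepsilon\in(0,1)$, and consider data in which all $I$ judges submit the same scores and the same ranking.
\begin{itemize}
\item[(a)] It is NP-hard to approximate $f^*$ with additive error $J^{1-\varepsilon}$, and hence to find parameters whose cost is at most $f^*+J^{1-\varepsilon}$.
\item[(b)] Computing the MLE remains NP-hard when $M\le J^{\varepsilon}$.
\end{itemize}
\end{proposition}

\begin{proof}
Repeating a judge does not change $f$, so let $I=1$. Take an instance from Proposition \ref{prop:ls}, where we may assume $n_0\ge3$. For positive integers $k$ and $r$ chosen at the end, put
\[
P=90kn_0^4,\quad J_1=kn_0+P,\quad J=rJ_1,\quad \theta_0=\log(r+1),\quad \Gamma=10J_1.
\]
The ranking starts with $J-J_1$ objects of score $0$. The remaining $J_1$ objects are \textit{active}, and we describe them by targets, again denoted $y_j$. First come $k$ copies of the given instance, with targets shifted by $0,\Gamma,\dots,(k-1)\Gamma$. Then, for $t=0,\dots,P/3-1$, comes a decreasing triple of padding objects with targets $(k+3t+2)\Gamma$, $(k+3t+1)\Gamma$ and $(k+3t)\Gamma$. All targets lie in $[0,10J_1^2]$.

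Let $M$ be a sufficiently large fixed power of $J_1+\lceil\log_2(r+1)\rceil$, and let $\gamma=\sqrt{\theta_0M/2}$. Give active object $j$ an integer score $x_j$ within $1$ of $M/2+\gamma y_j$. Write $\tilde y_j=(x_j-M/2)/\gamma$ and $z_j=(Mp_j-M/2)/\gamma$. From
\[
\ell(x,p)-\ell(x,x/M)=M\int_{x/M}^{p}\frac{t-x/M}{t(1-t)}\,dt
\]
we obtain
\begin{equation}\label{eq:kl}
\theta_0(\tilde y_j-z_j)^2\le\ell(x_j,p_j)-\ell(x_j,x_j/M)\le\frac{\theta_0(\tilde y_j-z_j)^2}{1-4\Delta^2}.
\end{equation}
The lower bound always holds. The upper bound holds when $p_j$ and $x_j/M$ are within $\Delta<1/2$ of $1/2$.

Let $F(p)$ be the objective in Equation \ref{eq:profile} minus the constant $\sum_j\ell(x_j,x_j/M)$. We may fix $p_j=0$ for the inactive objects, as this minimizes their loss and involves them in no violation. Since $\log\psi(\theta_0)\le J\log(1+1/r)\le J_1$,
\[
F(x/M)\le\theta_0J_1^2/2+J_1\le\theta_0J_1^2 .
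\]
By Equation \ref{eq:kl} and $h_J\ge0$, every minimizer lies in the box where $|z_j-y_j|\le2J_1$ for all active $j$.

Within this box the only violations are the $P$ inside the triples and those inside individual copies, because all other pairs have targets that increase by at least $9J_1$. Hence $|\vio(p)-J_1|\le kn_0^2$. Apply Lemma \ref{lem:pin} with $\mu=1/r$ and $A=2kn_0^2$, noting that $\kappa\ge P/22\geq A$. It shows that $h_J(\vio(p))$ is within $44k^2n_0^4/P<k/2$ of $\theta_0\vio(p)+\log\psi(\theta_0)$.

Also within the box, Equation \ref{eq:kl} holds with $\Delta=12J_1^2\gamma/M$, and $|\tilde y_j-y_j|\le1/\gamma$. So the total loss in $F$ differs from $\theta_0\sum_j(y_j-z_j)^2$ by at most $\mathrm{poly}(J_1,\theta_0)/\sqrt M\le1/2$. The box contains a minimizer of $S$ for every copy, because clipping $z$ to the range of the targets does not increase $S$. We conclude that
\[
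\big|\min_pF(p)-\log\psi(\theta_0)-\theta_0P-\theta_0kS^*\big|\le k.
\]
As $10\theta_0k>6k$, an approximation of $f^*$ with error at most $k$ separates the two cases of Proposition \ref{prop:ls}.

For (a), take $r=1$ and $k=(91n_0^4)^{\lceil1/\varepsilon\rceil}$. Then $J\le k^{1+\varepsilon}$, so $J^{1-\varepsilon}\le k$. For (b), take $k=1$ and let $r$ be a large enough fixed power of $n_0$. In both cases $J$ and $M$ are polynomial in $n_0$.
\end{proof}

The exponent in part (a) cannot be raised above $1$. The estimate $p=\bar x/M$, $\theta=0$ ignores the ranking, and its cost is at most $f^*+\log J!$.

\subsection{Two Judges}

With two judges, $\to$ is a partial order, and the two rankings can represent both directions of the grid without help from the scores. A vertex becomes a large block of objects with middling scores. An edge becomes a few badly scored objects that both judges rank just before a few well scored ones. The estimator must either pool these objects, or pay for the violations and separate them as far as the two endpoint blocks allow. This choice produces the term $-|u_v-u_{v'}|$.

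\begin{proposition}\label{prop:two}
For every fixed $M\ge1$, computing the MLE from two judges is NP-hard, even if every score is $0$ or $M$.
\end{proposition}

The proof is in Appendix \ref{app:two}.

\subsection{Three or More Judges}\label{sect:three}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Part (a) follows from Proposition \ref{prop:one}. In part (b), the case $I=1$ is Proposition \ref{prop:algorithm}, and even $I$ follows from Proposition \ref{prop:two} by repeating both judges.

For odd $I\ge3$, we use the theorem that finding a Kemeny consensus of three complete rankings is NP-hard \citep{Peters2026,Madarasi2026}. Add $(I-3)/2$ pairs of mutually reversed rankings, which does not change the consensus, and make all scores $0$. An MLE then minimizes $h_J(\bar d(\pi_0))$. The function $\bar d$ has average $J(J-1)/4$ over all $\pi_0$. It is not constant, since an adjacent swap changes $I\bar d$ by an odd number. So its minimum $d$ is below $J(J-1)/4$. The derivative of $\theta d+\log\psi(\theta)$ at $0$ is then negative, so $h_J(d)<\log J!$. For $d'>d$, either $h_J(d')=\log J!$ or $h_J(d')$ is attained at some $\theta\in(0,\infty)$. In both cases $h_J(d')>h_J(d)$. Thus $\hat\pi_0$ is a Kemeny consensus.
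\end{proof}

\section{Discussion}\label{sect:discussion}

We have shown that the Mallows-Binomial model has a source of computational difficulty that neither of its components has. The Mallows model becomes hard only when three judges disagree. The joint model is already hard when one judge's ranking disagrees with that judge's scores, and so also when a panel is unanimous. Proposition \ref{prop:one} limits the worst-case accuracy of every polynomial-time method, including greedy ones. It also identifies a computational price for treating a ranking as noisy, since imposing the same ranking as a constraint leads to isotonic regression.

These are worst-case statements about large and carefully tuned data sets. They do not conflict with the good performance that \citet{PE2022a} observed on simulated and real panels. Proposition \ref{prop:algorithm} gives two design conditions under which exact estimation is provably efficient: short partial rankings from a small panel, or a single ranking accompanied by a coarse score scale.

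Two questions remain open. For one judge, the exponent of our algorithm grows with $M$, and we do not know whether a running time of the form $C(M)\,J^{O(1)}$ is possible. Also, \citet{Braverman2009} showed that the Mallows MLE can be found efficiently with high probability when the data are drawn from the model. It would be useful to know whether this extends to the joint model, uniformly over the object qualities.

\appendix

\section{Hardness of the Grid Problem}\label{app:grid}

We prove Lemma \ref{lem:grid}. A \textit{signing} assigns to each edge $e=vv'$ two signs $\sigma_{ve}=-\sigma_{v'e}\in\{-1,1\}$. Write $|u_v-u_{v'}|$ as the maximum of $\sigma_{ve}u_v+\sigma_{v'e}u_{v'}$, and minimize over $u$ for each signing. This gives
\begin{equation}\label{eq:signing}
-\Phi^*=\max_\sigma\sum_v\Big(g_v+\sum_{e\ni v}c_e\sigma_{ve}\Big)^2 .
\end{equation}
For a best signing, the terms in parentheses form a minimizer $u$. This proves the first sentence of the lemma.

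For hardness we use two published results. Computing the independence number $\alpha(H)$ of a planar graph $H$ with maximum degree $3$ is NP-hard \citep{Garey1977}. A planar graph with maximum degree at most $4$ can be drawn in polynomial time on a square grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths that avoid the other vertices \citep{Valiant1981,Tamassia1989}. Let $H$ have $n_H$ vertices, none isolated, and $m_H\le 3n_H/2$ edges.

Scale such a drawing by $4$, so that every path has even length. In each path choose one scaled unit segment. If it runs from $(4i,4j)$ to $(4i+4,4j)$, replace the step from $(4i+1,4j)$ to $(4i+2,4j)$ by two steps through $(4i+2,4j+1)$. Treat a vertical segment symmetrically. The new points are distinct and lie on no other path. After a translation, we have drawn $H$ in the triangular grid so that each edge is a path of odd length at least $5$.

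Let $\mathcal E$ consist of the edges of these paths. Traverse each path from one of its ends, and call its second edge \textit{weak} and its other edges \textit{strong}. Weak edges have $c_e=6$ and strong edges have $c_e=C=31n_H$. Put $g_x=6/\deg(x)-6$, an integer, at each vertex $x$ of $H$, and $g_v=0$ elsewhere. The sum in Equation \ref{eq:signing} is
\[
C^2\sum_vA_v^2+2C\sum_vA_vB_v+\sum_vB_v^2,\qquad
A_v=\sum_{\text{strong }e\ni v}\sigma_{ve},\quad B_v=g_v+6\sum_{\text{weak }e\ni v}\sigma_{ve}.
\]
Weak edges are disjoint from each other and from the vertices of $H$, so $\sum_vB_v^2$ does not depend on $\sigma$. Also $|\sum_vA_vB_v|\le12n_H+12m_H\le30n_H$.

The strong edges form one tree around each vertex of $H$. So there are signings in which, at every $v$, all strong edges have the same sign. These signings maximize $\sum_vA_v^2$, and any other falls short by at least $4$. Since $4C^2>120Cn_H$, a best signing is of this kind.

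On the strong edges, such a signing is determined by a free choice of the common sign $s_x$ at each vertex $x$ of $H$, and signs alternate along each path. The ends of the weak edge on the path from $x$ to $x'$ are at odd distances from $x$ and $x'$, so they have $A_v=-s_x$ and $A_{v'}=-s_{x'}$. Let $X=\{x:s_x=1\}$, and let $e(X)$ be the number of edges of $H$ inside $X$. With the best signs on the weak edges,
\[
\sum_vA_vB_v=\sum_x\big(6-6\deg(x)\big)s_x+6\sum_{xx'\in E(H)}|s_x-s_{x'}|=12\big(|X|-2e(X)\big)+12m_H-6n_H.
\]
The maximum of $|X|-2e(X)$ is $\alpha(H)$, because deleting an endpoint of an edge inside $X$ increases it. Hence $\Phi^*$ is a known integer minus $24C\alpha(H)$, and $N$ is polynomial in $n_H$. \qed

\section{Hardness of Least Squares with an Inversion Penalty}\label{app:ls}

We prove Proposition \ref{prop:ls}. Fix an instance of the grid problem, of size $N$, and let $\delta=1/D$ for a positive integer $D$. In this appendix and the next, $\Os(\delta^k)$ denotes a quantity whose absolute value is at most $\delta^k$ times a fixed polynomial in $N$, independent of $D$. We take $D$ to be a sufficiently large fixed polynomial in $N$.

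We first construct a ranked list of \textit{items} with rational weights $w_i>0$ and targets $y_i$, and study
\[
S_w(z)=\sum_iw_i(y_i-z_i)^2+\sum_{i\text{ before }j}w_iw_j\,\mathbf 1\{z_i>z_j\}.
\]
We call $z_i$ the \textit{position} of item $i$ and picture positions as increasing to the right. The words ``before'' and ``after'' always refer to the ranking. The weights are removed at the end.

\subsection*{Construction}

For each $a\in\{1,\dots,n\}$, \textit{column} $a$ consists of the following \textit{heavy} items, each with a nominal position $\nu_i$.
\begin{itemize}
\item There are two \textit{anchors} of weight $W=11/10$. The early anchor has nominal position $2a$, and the late anchor has nominal position $2a+\frac23(n+1)\delta$. Their targets equal their nominal positions.
\item Each vertex $v=(a,b)$ has two \textit{halves} $v_1$ and $v_2$, both of weight $\delta$ and nominal position $\nu_v=2a+\frac23b\delta$. Their targets are $y_{v_1}=\nu_v+\delta+\eta_v$ and $y_{v_2}=\nu_v-\delta+\eta_v$, with $\eta_v$ defined below.
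\end{itemize}
Each edge $e\in\mathcal E$, from $v=(a,b)$ to $v'=(a',b')$ with $a\le a'$ and $b\le b'$, contributes one \textit{probe}, also denoted $e$. Its weight is $w_e=4\delta^3c_e/\rho_e$, where
\[
\begin{array}{llll}
\text{if }a'=a: & \rho_e=\frac34, & \chi_{ev}=\chi_{ev'}=1, & y_e=\dfrac{\nu_v+\nu_{v'}}2-\dfrac34;\\[3mm]
\text{if }a'=a+1: & \rho_e=1, & \chi_{ev}=-1,\ \chi_{ev'}=1, & y_e=\dfrac{\nu_v+\nu_{v'}}2-\dfrac{\delta(b+b'-n-1)}{\nu_{v'}-\nu_v}.
\end{array}
\]
In both cases $\nu_v-y_e=\rho_e\chi_{ev}+\Os(\delta)$, and likewise for $v'$. For $v=(a,b)$ we set
\[
\eta_v=\delta^2\Big((-1)^ag_v+\sum_{e\ni v}c_e\chi_{ev}\Big).
\]

The ranking begins with the early anchors and ends with the late anchors, both in increasing order of $a$. The other items lie between them, sorted by the following times, with ties broken arbitrarily. Let $\tau(a,b)=8b-12a$. The halves $v_1$ and $v_2$ have times $\tau(v)-1$ and $\tau(v)+1$. The probe of an edge from $v$ to $v'$ has time $\tau(v)+8$, $\tau(v)-6$ or $\tau(v)-2$ according as the edge is vertical, horizontal or diagonal.

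Within each column, nominal positions are nondecreasing along the ranking. The values of $\tau$ at $(a,b-1)$, $(a,b+1)$, $(a+1,b)$, $(a+1,b+1)$ and $(a+1,b+2)$ differ from $\tau(a,b)$ by $-8$, $8$, $-12$, $-4$ and $4$. This gives two facts.
\begin{itemize}
\item[(F1)] A vertical probe is ranked between $v'_1$ and $v'_2$.
\item[(F2)] For a horizontal or diagonal probe, the first item of column $a$ after it is $v_1$, and the last item of column $a+1$ before it is $v'_2$.
\end{itemize}

Write $s_i=z_i-\nu_i$ for heavy $i$. We call $s$ \textit{admissible} if $|s_i|\le1/10$ for all $i$ and positions are nondecreasing along the ranking within each column.

\subsection*{Step 1: Minimizers Are Admissible}

Call a pair $(i,j)$ of heavy items \textit{crossed} if $i$ is before $j$ and the column of $i$ lies to the right of the column of $j$. Let $K_0$ be the sum of $w_iw_j$ over crossed pairs. Placing heavy items at their nominal positions and probes at their targets shows that $\min S_w\le K_0+\Os(\delta^3)$.

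Now let $z$ be arbitrary. Suppose a crossed pair, with columns $k$ apart, has $z_i\le z_j$. Then
\[
(y_i-z_i)_++(z_j-y_j)_+\ge y_i-y_j\ge k\,(2-\Os(\delta)),
\]
and therefore
\[
w_iw_j\le\frac{1+\Os(\delta)}{2k^2}\,w_iw_j\Big[(y_i-z_i)_+^2+(z_j-y_j)_+^2\Big].
\]
The second member of a crossed pair is never an early anchor, and the first is never a late anchor. So for fixed $i$ and $k$ the possible partners $j$ have total weight at most $W+2n\delta$, and the same holds for fixed $j$ and $k$. Summing, and using $\sum_kk^{-2}=\pi^2/6$, we find that the crossed pairs with $z_i\le z_j$ have total weight at most
\[
\Big(\frac{\pi^2W}{12}+\Os(\delta)\Big)\sum_{i\text{ heavy}}w_i(y_i-z_i)^2\le\frac{19}{20}\sum_{i\text{ heavy}}w_i(y_i-z_i)^2,
\]
as $\pi^2W/12<0.91$. Dropping the nonnegative terms that involve probes gives
\[
S_w(z)\ge K_0+\frac1{20}\sum_{i\text{ heavy}}w_i(y_i-z_i)^2+(\text{weight of the violations within columns}).
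\]
At a minimizer the last two terms are $\Os(\delta^3)$. Every heavy item has weight at least $\delta$, so $|z_i-y_i|=\Os(\delta)$. A violation within a column would weigh at least $\delta^2$, so there is none. Hence the minimizer is admissible.

\subsection*{Step 2: The Choice Made by a Probe}

Fix an admissible $s$ and a probe $e$. The columns occupy disjoint intervals, none of which contains $y_e$. Let $K_e$ be the total weight of the heavy items in violation with $e$ when $z_e=y_e$. For a heavy item $i$, let $K_{ei}$ be the total weight of the following heavy items: those before $e$ in columns to the right of $i$'s column, those after $e$ in columns to its left, and those in $i$'s column that are ranked strictly between $e$ and $i$. Neither $K_e$ nor $K_{ei}$ depends on $s$. We claim that, ignoring the other probes, the least cost of $e$ per unit of its weight is
\begin{equation}\label{eq:U}
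U_e(s)=\min\Big\{K_e,\ \min_{i\text{ heavy}}\big[(y_e-\nu_i-s_i)^2+K_{ei}\big]\Big\}.
\end{equation}
Placing $e$ at $z_i$ creates violations of weight at most $K_{ei}$, so the least cost is at most $U_e(s)$. Conversely, sliding $z_e$ toward $y_e$ until it meets $y_e$ or a heavy item does not increase the cost, because ties are not violations. If it meets heavy items, let $i$ be one of them that is nearest to $e$ in the ranking. By monotonicity within the column, the violations then weigh exactly $K_{ei}$. This proves the claim.

We next compare the terms of Equation \ref{eq:U} at $s=0$. Every column contributes exactly one anchor to $K_e$. Every column contributes exactly one anchor to $K_{ei}$, except that $i$'s column contributes none. So the term of $i$ equals $K_e-W+(y_e-\nu_i)^2+\Os(\delta)$. A vertical probe is at distance $3/4+\Os(\delta)$ from its own column and at least $5/4-\Os(\delta)$ from the others. Any other probe is at distance $1+\Os(\delta)$ from columns $a$ and $a+1$ and at least $3-\Os(\delta)$ from the others. As $W=11/10$, the term $K_e$ and the terms from the farther columns exceed the minimum by at least $1/20$.

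Now walk through a nearest column, moving away from $y_e$. Each step to the next nominal position raises the squared distance by $\frac43\rho_e\delta+\Os(\delta^2)$. In a column to the right of $y_e$, the best value of $K_{ei}$ at the new position is lower by the weight of the items there that are before $e$, and if there are no such items it is not lower. In a column to the left, the same holds for the items after $e$.

\emph{Horizontal or diagonal probe.} By (F2), each step lowers the best term by $\frac23\delta+\Os(\delta^2)$ until we reach $v'$ on the right or $v$ on the left. Each later step raises it by at least $\frac43\delta-\Os(\delta^2)$. The terms of $v'_2$ and $v_1$ are
\[
K_e-W-2\delta b'+(\nu_{v'}-y_e)^2\qquad\text{and}\qquad K_e-W-2\delta(n+1-b)+(y_e-\nu_v)^2 .
\]
These are equal by the choice of $y_e$. The terms of $v'_1$ and $v_2$ are larger by $\delta$.

\emph{Vertical probe.} By (F1), each step up to $v$ lowers the best term by $\delta+\Os(\delta^2)$. The step from $v$ to $v'$ lowers $K_{ei}$ by $\delta$ and raises the squared distance by exactly $\frac23\delta\cdot\frac32=\delta$. Each later step raises the best term by at least $\delta-\Os(\delta^2)$. So the terms of $v_2$, $v'_1$ and $v'_2$ are equal, and that of $v_1$ is larger by $\delta$.

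In both cases we have shown the following.
\begin{itemize}
\item[(F3)] The terms that attain $U_e(0)$ belong to halves of $v$ and $v'$, and include at least one half of each. Every other term is larger by at least $\delta/2$.
\end{itemize}

\subsection*{Step 3: Recovering the Grid Problem}

For admissible $s$ define
\[
\widetilde S(s)=K_0+\sum_{i\text{ heavy}}w_i(y_i-\nu_i-s_i)^2+\sum_ew_eU_e(s).
\]
Violations between probes have total weight at most $(\sum_ew_e)^2=\Os(\delta^6)$. By Steps 1 and 2, $\min S_w=\min\widetilde S+\Os(\delta^6)$, where the second minimum is over admissible $s$. Expanding the squares gives
\begin{equation}\label{eq:expand}
\begin{split}
\widetilde S(s)-\widetilde S(0)={}&\sum_{i\text{ heavy}}w_is_i^2+2\delta^2\sum_v(s_{v_2}-s_{v_1})\\
&-2\delta\sum_v\eta_v(s_{v_1}+s_{v_2})+\sum_ew_e\big(U_e(s)-U_e(0)\big).
\end{split}
\end{equation}
The second sum is nonnegative by admissibility. The second line is Lipschitz in $s$ for the maximum norm, with constant $\Os(\delta^3)$. A minimizer therefore satisfies $\delta\|s\|_\infty^2\le\Os(\delta^3)\|s\|_\infty$, so $\|s\|_\infty=\Os(\delta^2)$.

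Suppose that a minimizer has $t=s_{v_2}-s_{v_1}>0$ for some $v$. Lowering $s_{v_2}$ to $s_{v_1}$ preserves admissibility, saves $2\delta^2t$ in the second sum, and changes the rest by $\Os(\delta^3)t$. This is a contradiction. So both halves of $v=(a,b)$ have the same displacement, which we write as $s_v=(-1)^a\delta^2u_v$.

Consider any $s$ of this form with $\|s\|_\infty=\Os(\delta^2)$. Every term in Equation \ref{eq:U} has moved by only $\Os(\delta^2)$ from its value at $0$. By (F3), for $e=vv'$,
\begin{align*}
w_e\big(U_e(s)-U_e(0)\big)&=2w_e\rho_e\min\{\chi_{ev}s_v,\ \chi_{ev'}s_{v'}\}+\Os(\delta^6)\\
&=4\delta^3c_e\big(\chi_{ev}s_v+\chi_{ev'}s_{v'}\big)-4\delta^5c_e|u_v-u_{v'}|+\Os(\delta^6).
\end{align*}
Here we used $|\chi_{ev}s_v-\chi_{ev'}s_{v'}|=\delta^2|u_v-u_{v'}|$, which holds for every kind of edge because of the factor $(-1)^a$. By the definition of $\eta_v$, the linear terms in Equation \ref{eq:expand} now add up to $-4\delta^5\sum_vg_vu_v$. Hence
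\[
\widetilde S(s)-\widetilde S(0)=W\sum_{i\text{ anchor}}s_i^2+2\delta^5\Phi(u)+\Os(\delta^6).
\]
This bounds $\min\widetilde S$ from below. For the matching upper bound, take a minimizer of $\Phi$ with $\max_v|u_v|\le N$ and leave the anchors undisplaced. The resulting $s$ is admissible, because distinct nominal positions differ by at least $\frac23\delta$. Thus
\[
\min S_w=\widetilde S(0)+2\delta^5\Phi^*+\Os(\delta^6),
\]
where $\widetilde S(0)$ is a rational number computable in polynomial time. For our choice of $D$, the error is at most $\delta^5/2$.

\subsection*{Step 4: Removing the Weights}

Let $\Lambda=30D^2$. Multiplying the weights by $\Lambda^2$ and the targets by $\Lambda$ multiplies $\min S_w$ by $\Lambda^4$ and makes every weight an integer. Replace each item by a block of that many objects with the same target. The number $n_0$ of objects is polynomial in $N$, and all targets lie in $[0,(2n+1)\Lambda]\subseteq[0,n_0]$. By Lemma \ref{lem:blocks}, $S^*=\Lambda^4\min S_w$.

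Put $B=\Lambda^4\big(\widetilde S(0)+(2T+\frac12)\delta^5\big)$. If $\Phi^*\le T$, then $S^*\le B$. If $\Phi^*\ge T+1$, then $S^*\ge B+\Lambda^4\delta^5\ge B+10$. Lemma \ref{lem:grid} completes the proof. \qed

\section{Hardness with Two Judges}\label{app:two}

We prove Proposition \ref{prop:two}. The notation $\Os$ is as in Appendix \ref{app:ls}, except that constants may depend on $M$, and $D=1/\delta$ is now a multiple of $M$. Put
\[
m=D^4,\qquad\mu=D^3/M,\qquad\theta_0=\log(1+1/\mu),\qquad\lambda=\theta_0/M=\delta^3+\Os(\delta^6).
\]

\subsection*{Construction}

We use three kinds of objects. A \textit{high} object has scores $(M,M)$, a \textit{low} object has scores $(0,0)$, and a \textit{middle} object has scores $(0,M)$. With $p=(1+z)/2$, their normalized losses $\ell/M-\log2$ are, respectively,
\begin{equation}\label{eq:losses}
-\log(1+z)\ge-z,\qquad-\log(1-z)\ge z,\qquad-\tfrac12\log(1-z^2)\ge\tfrac12z^2 .
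\end{equation}

For a vertex $v=(a,b)$ let $|v|=a+b$. For an edge $e$, let $e^-\le e^+$ be its endpoints in the coordinatewise order, and let $k_e=|e^+|-|e^-|\in\{1,2\}$. The objects are grouped into \textit{units}. Each unit is consecutive, and in the same internal order, in both rankings.
\begin{itemize}
\item Each vertex $v$ has one unit, made of $\beta_v$ high objects followed by $m$ middle objects, where
\[
\beta_v=D|v|+g_v+\sum_{e:\,e^-=v}c_e-\sum_{e:\,e^+=v}c_e>0 .
\]
\item Each edge $e\in\mathcal E$ has $2c_e/k_e$ units, each made of $k_e$ high objects followed by $k_e$ low objects.
\end{itemize}

We assign each unit a point of the plane. A vertex unit has the point $v$. Let $\xi(t)=1/(t+1)$. The units of a horizontal, vertical or diagonal edge with $e^-=(a,b)$ have, respectively, the point
\[
\big(a+\xi(b),\ b\big),\qquad\big(a,\ b+\xi(a)\big),\qquad\big(a+\xi(b+\tfrac12),\ b+\xi(a+\tfrac12)\big).
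\]
Judge 1 sorts the units by first coordinate and then by second. Judge 2 sorts them by second coordinate and then by first. The two judges list units with the same point in opposite orders. So one unit precedes another in the relation $\to$ exactly when their points are distinct and coordinatewise ordered.

Rounding the point of $e$ down gives $e^-$, and rounding it up gives $e^+$. Consequently, for units of a vertex $v$ and of edges $e$ and $e'$,
\begin{equation}\label{eq:order}
v\to e\iff v\le e^-,\qquad e\to v\iff e^+\le v,\qquad e\to e'\implies e^+\le e'^-.
\end{equation}
To verify the last implication, suppose that it fails in the first coordinate. Then both points have first coordinate in the same open interval $(a,a+1)$. Among such points, the first coordinate strictly decreases as the second increases, so no two of them are comparable. The second coordinate is symmetric.

Let $G(z)$ be the sum of the normalized losses plus $\lambda\vio(z)$, for $z$ with entries in $[-1,1]$. Let $L=\Os(D)$ be the total number of high and low objects.

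\subsection*{Step 1: Middle Objects Are in No Violation}

By Lemma \ref{lem:blocks}, take a minimizer of $G$ that is constant on the objects of each kind within each unit. Let $z_v$ be the value of the middle block of $v$. We have $G(0)=0$, and each high or low object has loss greater than $-1$. Hence $\lambda\vio(z)\le L$ and $mz_v^2/2\le L$. It follows that $|z_v|\le1/2$. It also follows that no two middle blocks are in violation, since $\lambda m^2>L$.

Suppose a high or low object is in violation with a middle block. Because $\to$ is transitive, some value in $[-1/2,1/2]$ is at least that of every middle block preceding the object and at most that of every middle block following it. Move the object there. Its loss rises by less than $2$, it leaves at least $m$ violations, and it enters at most $L$. Since $\lambda(m-L)>2$, this contradicts minimality.

\subsection*{Step 2: Recovering the Grid Problem}

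By Step 1, the high objects of vertex $v$ have value at most $z_v$. By Equation \ref{eq:losses}, the unit of $v$ therefore costs at least $mz_v^2/2-\beta_vz_v$. In a unit of edge $e$, the values $z^{\mathrm h}$ and $z^{\mathrm l}$ of the high and low objects both lie in $[z_{e^-},z_{e^+}]$. If $z^{\mathrm h}\le z^{\mathrm l}$, the unit's loss is at least $k_e(z^{\mathrm l}-z^{\mathrm h})\ge0$. Otherwise the unit has $k_e^2$ violations and costs at least $\lambda k_e^2-k_e(z_{e^+}-z_{e^-})$. Thus $\min G\ge\widetilde G-\Os(\delta^6)$, where
\[
\widetilde G=\sum_v\Big(\frac m2z_v^2-\beta_vz_v\Big)+\sum_e2c_e\min\big\{0,\ \delta^3k_e-z_{e^+}+z_{e^-}\big\}.
\]
Substitute $z_v=\delta^3|v|+\delta^4u_v$. The term of $v$ becomes a constant plus $\delta^4\big(\frac12u_v^2-(\beta_v-D|v|)u_v\big)$. The term of $e$ becomes $\delta^4c_e\big(u_{e^-}-u_{e^+}-|u_{e^-}-u_{e^+}|\big)$. By the definition of $\beta_v$,
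\[
\widetilde G=G_0+\tfrac12\delta^4\Phi(u),
\]
where the rational number $G_0$ is the value at $u=0$.

For a matching upper bound, take a minimizer of $\Phi$ with $\max_v|u_v|\le N$ and define $z_v$ by the same substitution. These values increase along the coordinatewise order. Put the whole unit of $v$ at $z_v$. If the minimum in the term of $e$ is $0$, put all objects of $e$ at $z_{e^-}$. Otherwise put its high objects at $z_{e^+}$ and its low objects at $z_{e^-}$. By Equation \ref{eq:order}, there is no violation between different units. All values are $\Os(\delta^3)$, so the inequalities in Equation \ref{eq:losses} have total slack $L\cdot\Os(\delta^6)+m\cdot\Os(\delta^{12})=\Os(\delta^5)$. Therefore
\begin{equation}\label{eq:G}
\min G=G_0+\tfrac12\delta^4\Phi^*+\Os(\delta^5).
\end{equation}

\subsection*{Step 3: Estimating the Scale Parameter}

Let $n_0$ be the number of objects constructed so far. Add $P>4\mu$ padding objects with scores $(0,0)$, which both judges rank before all others. Let the judges disagree on exactly $2\mu P$ pairs of padding objects. This is possible because every integer from $0$ to $P(P-1)/2$ is the number of inversions of some permutation.

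In Equation \ref{eq:profile} we may fix $p_j=0$ for the padding, which gives it zero loss and no violations. Then $d=d_0+\vio(p)$ lies in $[\mu P,\ \mu P+n_0^2]$, and $J=P+n_0$. So Lemma \ref{lem:pin} applies with $A=n_0^2+\mu n_0+(1+\mu)^3$, which does not depend on $P$. Choose $P$, polynomial in $N$, so large that $\kappa\ge A^2D^5$. We obtain
\[
f^*=\theta_0d_0+\log\psi(\theta_0)+n_0M\log2+M\min G+\Os(\delta^5).
\]
By Equation \ref{eq:G}, the value of $f^*$ to accuracy $\delta^5$ determines the integer $\Phi^*$. That value can be computed from $\hat\pi_0$ in polynomial time, so Lemma \ref{lem:grid} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Ayer et~al.(1955)]{Ayer1955}
M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman.
An empirical distribution function for sampling with incomplete information.
\emph{Annals of Mathematical Statistics}, 26(4):641--647, 1955.

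\bibitem[Bachmeier et~al.(2019)]{Bachmeier2019}
G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig.
$k$-Majority digraphs and the hardness of voting with a constant number of voters.
\emph{Journal of Computer and System Sciences}, 105:130--157, 2019.

\bibitem[Barahona(1982)]{Barahona1982}
F.~Barahona.
On the computational complexity of Ising spin glass models.
\emph{Journal of Physics A}, 15(10):3241--3253, 1982.

\bibitem[Bartholdi et~al.(1989)]{Bartholdi1989}
J.~Bartholdi, C.~A. Tovey, and M.~A. Trick.
Voting schemes for which it can be difficult to tell who won the election.
\emph{Social Choice and Welfare}, 6(2):157--165, 1989.

\bibitem[Basu et~al.(2006)]{Basu2006}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Betzler et~al.(2009)]{Betzler2009}
N.~Betzler, M.~R. Fellows, J.~Guo, R.~Niedermeier, and F.~A. Rosamond.
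Fixed-parameter algorithms for Kemeny rankings.
\emph{Theoretical Computer Science}, 410(45):4554--4570, 2009.

\bibitem[Biedl et~al.(2009)]{Biedl2009}
T.~Biedl, F.~J. Brandenburg, and X.~Deng.
On the complexity of crossings in permutations.
\emph{Discrete Mathematics}, 309(7):1813--1823, 2009.

\bibitem[Braverman and Mossel(2009)]{Braverman2009}
M.~Braverman and E.~Mossel.
Sorting from noisy information. arXiv:0910.1191, 2009.

\bibitem[Conitzer(2006)]{Conitzer2006}
V.~Conitzer.
Computing Slater rankings using similarities among candidates.
In \emph{Proceedings of AAAI}, 2006.

\bibitem[Dwork et~al.(2001)]{Dwork2001}
C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar.
Rank aggregation methods for the web.
In \emph{Proceedings of the 10th International Conference on World Wide Web}, pages 613--622, 2001.

\bibitem[Fligner and Verducci(1986)]{Fligner1986}
M.~A. Fligner and J.~S. Verducci.
Distance based ranking models.
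\emph{Journal of the Royal Statistical Society, Series B}, 48(3):359--369, 1986.

\bibitem[Garey and Johnson(1977)]{Garey1977}
M.~R. Garey and D.~S. Johnson.
The rectilinear Steiner tree problem is NP-complete.
\emph{SIAM Journal on Applied Mathematics}, 32(4):826--834, 1977.

\bibitem[Hochbaum and Moreno-Centeno(2021)]{Hochbaum2021}
D.~S. Hochbaum and E.~Moreno-Centeno.
Joint aggregation of cardinal and ordinal evaluations with an application to a student paper competition.
arXiv:2101.04765, 2021.

\bibitem[Liu et~al.(2022)]{Liu2022}
Y.~Liu, Y.~Xu, N.~B. Shah, and A.~Singh.
Integrating rankings into quantized scores in peer review. arXiv:2204.03505, 2022.

\bibitem[Madarasi(2026)]{Madarasi2026}
P.~Madarasi.
The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

\bibitem[Mallows(1957)]{Mallows1957}
C.~L. Mallows.
Non-null ranking models. I. \emph{Biometrika}, 44(1/2):114--130, 1957.

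\bibitem[Pearce and Erosheva(2022a)]{PE2022a}
M.~Pearce and E.~A. Erosheva.
A unified statistical learning model for rankings and scores with application to grant panel review.
\emph{Journal of Machine Learning Research}, 23, 2022a. arXiv:2201.02539.

\bibitem[Pearce and Erosheva(2022b)]{PE2022b}
M.~Pearce and E.~A. Erosheva.
On the validity of bootstrap uncertainty estimates in the Mallows-Binomial model.
arXiv:2206.12365, 2022b.

\bibitem[Peters(2026)]{Peters2026}
D.~Peters.
Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

\bibitem[Schrage and Baker(1978)]{Schrage1978}
L.~Schrage and K.~R. Baker.
Dynamic programming solution of sequencing problems with precedence constraints.
\emph{Operations Research}, 26(3):444--449, 1978.

\bibitem[Su(2021)]{Su2021}
W.~J. Su.
You are the best reviewer of your own papers: An owner-assisted scoring mechanism.
In \emph{Advances in Neural Information Processing Systems}, volume 34, 2021.

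\bibitem[Tamassia and Tollis(1989)]{Tamassia1989}
R.~Tamassia and I.~G. Tollis.
Planar grid embedding in linear time.
\emph{IEEE Transactions on Circuits and Systems}, 36(9):1230--1234, 1989.

\bibitem[Tibshirani et~al.(2011)]{Tibshirani2011}
R.~J. Tibshirani, H.~Hoefling, and R.~Tibshirani.
Nearly-isotonic regression. \emph{Technometrics}, 53(1):54--61, 2011.

\bibitem[Valiant(1981)]{Valiant1981}
L.~G. Valiant.
Universality considerations in VLSI circuits.
\emph{IEEE Transactions on Computers}, C-30(2):135--140, 1981.

\bibitem[Yan et~al.(2023)]{Yan2023}
Y.~Yan, W.~J. Su, and J.~Fan.
Isotonic mechanism for exponential family estimation in machine learning peer review.
arXiv:2304.11160, 2023.

\end{thebibliography}

\end{document}
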